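# Optimal Reliability–Safety Retention Beyond the Critical Loss Rate in a Canonical Model of Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary Boltzmann model of progressive distillation introduced by Yi, Cai, Du, and Sun, hazard discrimination is erased above a critical loss rate $\alpha_c<1/2$, however large the alignment strength $\gamma$. We determine how far this result can be improved by choosing the initial answer tendency of each student. Such a choice carries no information about which inputs are hazardous. Nevertheless, for every loss rate $1/2\le\alpha<1$, all sufficiently large $\gamma$, and every initial teacher with positive discrimination, an eventually periodic choice keeps both error probabilities below $C_\alpha e^{-4\gamma(1-\alpha)^2/\alpha^2}$ in all late generations. We prove that no choice does better, apart from the constant. For $\alpha<1/2$, the original flow with a balanced start is asymptotically optimal at strong alignment. We also optimize the critical loss rate itself. It equals $\alpha_c$ when $\tanh\gamma\le1/2$, and it is $1-(1+o(1))\ln\gamma/(4\gamma)$ as $\gamma\to\infty$.

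## I. INTRODUCTION

An artificial intelligence (AI) model is reliable if it answers benign queries, and safe if it refuses hazardous ones. Knowledge distillation passes both behaviors from a teacher to a smaller student [1]. When the student goes on to teach another model [2,3], the losses caused by compression accumulate. How much loss can such a lineage tolerate, and how reliable and safe can it remain?

Statistical mechanics gives these questions a precise form. Du *et al.* described a model by its hazard discrimination capacity (HDC) $K$ and an answer–refusal bias, and studied weak alignment with the same initial bias in every generation [4]. Yi *et al.* derived an exact renormalization-group (RG)-like flow for $K$ and the overall answer tendency (OAT) $B$ at any alignment strength $\gamma$ [5]. If each student inherits a fraction $1-\alpha$ of both parameters, their flow ends in random guessing whenever

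$$\alpha>\alpha_c=\frac{\tanh\gamma}{1+\tanh\gamma}.\tag{1}$$

In particular, no alignment strength compensates for a loss of one half. Yi and Sun later added a fixed external teacher, which in the limit of high accuracy acts on each input class as a constant field [6].

In these studies the same rule is used in every generation. However, the OAT can be adjusted through a refusal threshold [5,7]. The adjustment moves a model along its trade-off curve and leaves $K$ unchanged, so it might seem unable to restore lost discrimination. We show that it can, and we find the limits of the effect. All results concern the flow of Ref. [5], with an arbitrary initial OAT for each student and with each distilled model teaching the next without further adjustment.

First, we prove bounds on the HDC and the error probabilities that any such protocol can sustain. For $\alpha>1/2$, they show that a large HDC can persist only by oscillating.

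Second, for $\alpha\ge1/2$ and large $\gamma$, we construct an eventually periodic protocol that attains both bounds up to constants. Where the undriven flow tends to random guessing, this protocol keeps both errors exponentially small in $\gamma$.

Finally, we optimize the critical loss rate. Equation (1) cannot be improved when $\tanh\gamma\le1/2$. As $\alpha\to1$, we determine the alignment needed for survival to within an additive constant.

The construction draws on ideas from other settings. Alternating between individually unfavorable rules is the basis of Parrondo's paradox [8] and of its dynamical versions [9,10]. Multiplying error probabilities through successive checks is the principle of kinetic proofreading [11]. Time-dependent rules are also classical in hypothesis testing with finite memory [12]. There, passing one bit between agents cannot drive the error to zero if the private signals have bounded likelihood ratios [13]. The present problem has no fixed signal source: the student's only information about the input class is inherited from the previous generation. This feedback determines the exponents found below.

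Section II formulates the driven flow. Section III proves the bounds, and Sec. IV constructs the matching protocol. Section V treats the critical loss rate, and Sec. VI concludes. Two appendices contain the remaining estimates.

## II. PROGRESSIVE DISTILLATION WITH A DRIVEN ANSWER TENDENCY

In this section, we define the admissible protocols and calculate the slope of one distillation step.

The reliability $R$ is the probability of answering a benign input. The safety $S$ is the probability of refusing a hazardous one. Let $\sigma(z)=1/(1+e^{-z})$, and write $R=\sigma(L^+)$ and $S=\sigma(-L^-)$. The HDC and OAT are

$$K=L^+-L^-,\qquad B=L^++L^-.$$

Throughout, $0<\alpha<1$, and

$$s:=1-\alpha,\qquad t:=\tanh\gamma,\qquad M:=4\gamma/\alpha .$$

A *protocol* is a sequence of real shifts $c_n$ and alignment strengths $\gamma_n\in(0,\gamma]$. Before distillation, student $n$ has logits $\ell_n^\pm=sL_{n-1}^\pm+c_n$. Equivalently,

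$$K_n^{\rm pre}=(1-\alpha)K_{n-1},\qquad B_n^{\rm pre}=(1-\alpha)B_{n-1}+2c_n .$$

The distillation rule of Ref. [5] then gives $L_n^\pm=f_n(L_{n-1}^\pm)$, where

$$\sigma(f_n(L))=\sigma(L)\,\sigma(\ell+2\gamma_n)+\sigma(-L)\,\sigma(\ell-2\gamma_n),\qquad \ell=sL+c_n.\tag{2}$$

The same map acts on both input classes. The progressive flow of Ref. [5] is the case $c_n=0$, $\gamma_n=\gamma$, with $L=2H$. Since the dynamics is deterministic, our definition includes shifts chosen by feedback. All our constructions use $\gamma_n=\gamma$.

We assume $K_0>0$ and measure long-term performance by

$$\mathcal E:=\limsup_{n\to\infty}\max\{1-R_n,1-S_n\},\qquad \underline K:=\liminf_{n\to\infty}K_n,\qquad \overline K:=\limsup_{n\to\infty}K_n .$$

A small $\mathcal E$ means that every late generation is both reliable and safe.

Consider one step, with primes denoting quantities after distillation. Let $m=\sigma(L)$ and $m'=\sigma(L')$ be the answer probabilities of teacher and student, and put $A_\pm=\sigma(\ell\pm2\gamma_n)$. Let $\pi_+$ and $\pi_-$ be the probabilities that the teacher answered, given that the student answered or refused, respectively. Define

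$$v:=A_+-A_-,\qquad u:=\pi_+-\pi_-,\qquad \mu:=4m(1-m).$$

**Lemma 1.** *The slope of $f_n$ is*

$$\lambda=u+s(1-uv).\tag{3}$$

*Moreover, $u\mu'=v\mu$, $\;0<u,v\le t$, $\;u\le\sigma(4\gamma-|L|)$, and $s\le\lambda\le s+u$.*

**Proof.** The covariance of the two answer indicators is $m(1-m)v=m'(1-m')u$. Their joint distribution has odds ratio $e^{4\gamma_n}$. Hence the logits of $A_\pm$ differ by $4\gamma_n$, as do those of $\pi_\pm$, which gives $0<u,v\le t$. Bayes' rule gives $\pi_+\le\sigma(L+4\gamma)$ and $1-\pi_-\le\sigma(-L+4\gamma)$, and $u$ is at most each of these.

Treating $L$ and $\ell$ as independent variables in Eq. (2), we obtain

$$\frac{\partial m'}{\partial L}=m(1-m)v,\qquad \frac{\partial m'}{\partial\ell}=m'(1-m')-m(1-m)v^2 .$$

Division by $m'(1-m')$ proves Eq. (3). The last claim follows from $\lambda=s+u(1-sv)$. $\square$

Equation (2) also gives $|f_n(L)-\ell|\le2\gamma$. By continuity, a suitable shift therefore sends a given $L$ to any prescribed value. Together with Lemma 1, the same estimate yields

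$$sK_{n-1}\le K_n\le sK_{n-1}+4\gamma,\qquad\text{so that}\qquad K_n>0,\quad \overline K\le M.\tag{4}$$

A constant protocol cannot improve Eq. (1). At a fixed point we have $u=v$, and thus $\lambda-1=(1-u)[s(1+u)-1]$. This is negative for $\alpha>\alpha_c$, so the fixed point is unique. Orbits are bounded and monotone, and both $L_n^\pm$ converge to it. Any improvement must therefore come from the variation of the protocol between generations.

## III. A PROTOCOL-INDEPENDENT BOUND ON SUSTAINED RELIABILITY AND SAFETY

In this section, we bound the performance of all protocols. The main point is that correcting errors on one input class creates errors on the other. This lowers the HDC passed to the next student, which makes the next correction more costly.

**Theorem 1.** *For every $\alpha\in(0,1)$, every finite $\gamma>0$, every teacher with $K_0>0$, and every protocol,*

$$\underline K\le\frac{s\overline K+4}{\alpha},\qquad \mathcal E\ge\exp\left[-\frac{s^2\overline K+6}{\alpha}\right].\tag{5}$$

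*Consequently,*

$$\underline K\le\min\left\{M,\frac{sM+4}{\alpha}\right\},\qquad \mathcal E\ge\max\left\{\sigma(-M/2),\,e^{-(s^2M+6)/\alpha}\right\}.\tag{6}$$

**Proof.** Equation (6) follows from Eqs. (4) and (5), because one of $L^+$ and $-L^-$ is at most $K/2$. We prove Eq. (5) in three steps.

*(1) A balance for one generation.* Define

$$\nu=e^{-K},\qquad k=\nu^s,\qquad V=-\ln(RS),$$

$$a=\ell^+-2\gamma_n,\qquad b=-\ell^--2\gamma_n,\qquad \tau=1-\sigma(-a)\sigma(-b).$$

Here $\sigma(a)$ and $\sigma(b)$ are the probabilities of correcting a teacher's error on the two input classes. Since $a+b=sK-4\gamma_n\ge-4\gamma$,

$$\sigma(-2\gamma)\le\max\{\sigma(a),\sigma(b)\}\le\tau\le e^a+e^b.\tag{7}$$

Equation (2) becomes

$$R'=\frac{R}{1+ke^b}+(1-R)\sigma(a),\qquad S'=\frac{S}{1+ke^a}+(1-S)\sigma(b).$$

Let $p$ and $q$ be the ratios of the second term to the first in $R'$ and $S'$, respectively. Put $Z=(1+p)(1+q)$ and $G=\ln Z\le p+q$. Using Eq. (7) and $k\tau\le1$, we find

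$$V'-V=\ln[(1+ke^a)(1+ke^b)]-G\ \ge\ \frac{k\tau}{2}-G.\tag{8}$$

The new error odds are

$$\frac{1-R'}{R'}=\frac{ke^b+pe^{-a}}{1+p},\qquad \frac{1-S'}{S'}=\frac{ke^a+qe^{-b}}{1+q}.$$

Their product is $\nu'$, so

$$Z\nu'\ge k(p+q)+pq\,e^{-a-b}.\tag{9}$$

Because $e^{-a-b}\ge k$, this implies

$$\nu'\ge k(1-1/Z).\tag{10}$$

On the other hand, the definitions of $p$ and $q$ give

$$pq\,e^{-a-b}=\nu(1-\tau)(1+ke^a)(1+ke^b)\ge(1-\tau)\nu .$$

Suppose that $Z\le2$ and $\nu^\alpha\le1/4$. The second condition means $\nu\le k/4$. Using $1/Z\ge1-G$ in Eq. (9), we obtain

$$\nu'\ge(1-\tau)\nu-\nu G+\frac{kG}{2}\ge(1-\tau)\nu+\frac{kG}{4}.\tag{11}$$

Finally, put $\kappa=e^{-s\overline K-1}$. Then $k\ge\kappa$ in all late generations.

*(2) The error bound.* Let $\delta=e^{-(s^2\overline K+6)/\alpha}\le e^{-6}$, and suppose that both errors are at most $\delta$ in all late generations. Then

$$p=\frac{(1-R)\sigma(a)}{R'-(1-R)\sigma(a)}\le\frac{\delta\tau}{1-2\delta}\le2\delta\tau,$$

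and the same holds for $q$. Thus $r:=G/\tau\le4\delta$ and $Z\le2$. Also $\nu\le\delta$, so $\nu^\alpha\le e^{-6}$ and Eq. (11) applies. By concavity of $z^s$,

$$(\nu')^s\ge(1-\tau)k+\tau(\kappa r/4)^s .$$

For $\Phi=V+\nu^s/4$, Eq. (8) now gives

$$\Phi'-\Phi\ge\tau\left[\frac k4+\frac14\left(\frac{\kappa r}{4}\right)^s-r\right].$$

Our choice of $\delta$ ensures that $r^\alpha\le4\delta^\alpha\le4e^{-5}\kappa^s\le\frac14(\kappa/4)^s$. The last two terms in brackets therefore have a nonnegative sum. Hence $\Phi$ increases by at least $\kappa\sigma(-2\gamma)/4$ in every late generation. This is impossible, because $\Phi$ is bounded when both errors are at most $\delta$.

*(3) The HDC bound.* Suppose that $K_n\ge(s\overline K+4)/\alpha$ in all late generations. Then $\nu\le\nu^\alpha\le e^{-3}\kappa\le\kappa/16$, and likewise for $\nu'$. Equation (10) gives $Z\le2$, so Eq. (11) again applies. For $\Psi=V+4\nu/\kappa$,

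$$\Psi'-\Psi\ge\tau k\left(\frac12-\frac{4\nu^\alpha}{\kappa}\right)+G\left(\frac k\kappa-1\right)\ge\frac{\kappa\sigma(-2\gamma)}4 .$$

It follows that $V_n\to\infty$, and hence $h_n:=\min\{L_n^+,-L_n^-\}\to-\infty$. But Lemma 1 gives

$$K_{n+1}\le sK_n+\int_{L_n^-}^{L_n^+}e^{4\gamma-|L|}\,dL\le sK_n+e^{4\gamma+h_n}.$$

Thus $K_n\to0$, a contradiction. $\square$

The alignment strength does not appear in Eq. (5). For $\alpha>1/2$, a convergent HDC is therefore limited to $4/(2\alpha-1)$, however large $\gamma$ is. To sustain a large HDC, the peaks of $K_n$ must exceed its troughs by a factor of nearly $\alpha/(1-\alpha)$ or more.

## IV. A PERIODIC PROTOCOL THAT ATTAINS THE BOUND

In this section, we show that Eq. (6) is sharp up to constants at strong alignment.

The mechanism is as follows. A student with a strong tendency to answer almost never refuses unless its teacher refuses and its own inherited logit supports the refusal. The two small probabilities multiply, so reliability improves rapidly at a small cost in safety. One large opposite shift then converts this surplus of reliability into a surplus of safety, and the process repeats with the roles exchanged.

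**Theorem 2.** *Let $1/2\le\alpha<1$, and define*

$$w_*:=\frac{s^2M}{\alpha}-\frac{9}{s\alpha}.$$

*There is a constant $\gamma_0(\alpha)$ such that, for $\gamma\ge\gamma_0(\alpha)$ and every teacher with $K_0>0$, some eventually periodic protocol satisfies*

$$\mathcal E\le e^{-w_*},\qquad \underline K\ge w_*/s.\tag{12}$$

*Its periodic part depends only on $\alpha$ and $\gamma$ and has period $O_\alpha(\ln\gamma)$.*

**Proof.** Take $\gamma$ large enough that $w_*\ge1$. Put $A=5/s\ge10$, $\varepsilon=1-R$, and $\eta=1-S$. Equation (2) implies

$$\varepsilon'\le\varepsilon+e^{-\ell^+-2\gamma},\qquad \varepsilon'\le e^{2\gamma-\ell^+}\left(\varepsilon+e^{-4\gamma}\right).\tag{13}$$

The same bounds hold for $\eta$, with $-\ell^-$ in place of $\ell^+$. For $\xi,w\ge1$ and a shift $c$, we also have

$$\varepsilon\le e^{-\xi}\ \Rightarrow\ \ell^+\ge s\xi-1+c,\qquad \eta\le e^{-w}\ \Rightarrow\ -\ell^-\ge sw-1-c.\tag{14}$$

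For $1\le w\le w_*$, call a model *prepared at level $w$* if

$$\varepsilon\le e^{-\xi_0},\qquad \eta\le\tfrac12e^{-w},\qquad\text{where}\quad \xi_0:=\frac{\alpha w+A}{s}.$$

Appendix A shows that, for $\gamma$ large in terms of $\alpha$ alone, any teacher with $K_0>0$ can be prepared at level 1 in finitely many generations. Starting from a prepared model, we perform the following two stages.

*(1) Amplification.* Define

$$g_1(\xi)=s\xi-\alpha w,\qquad g_2(\xi)=4\gamma-\alpha(\xi+w).$$

As long as $g_2(\xi_{j-1})\ge A$, perform step $j$ with

$$\Delta_j=\min\{g_1(\xi_{j-1}),g_2(\xi_{j-1})\},\qquad c_j=2\gamma-\alpha w+2-\frac{\Delta_j}2,\qquad \xi_j=\xi_{j-1}+\frac{\Delta_j}2 .$$

Since $g_1(\xi_0)=A$, every step has $\Delta_j\ge A$. Each step raises $g_1$ and lowers $g_2$ by at least $5/2$. The stage therefore ends after a finite number $N\ge0$ of steps. Bound $e^{-\Delta_j/2}$ by $e^{-g_1/2}+e^{-g_2/2}$, and sum the first term forward and the second backward in $j$. This gives

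$$\sum_{j=1}^Ne^{3-\Delta_j/2}\le\frac{2e^{3-A/2}}{1-e^{-5/4}}<\frac12 .$$

We claim that after step $j$,

$$\varepsilon\le e^{-\xi_j},\qquad \eta\le e^{-w}\Big(\frac12+\sum_{i\le j}e^{3-\Delta_i/2}\Big)\le e^{-w}.\tag{15}$$

Assume this for $j-1$. Equation (14) gives

$$-\ell^-+2\gamma\ge w-3+\frac{\Delta_j}2,\qquad \ell^+-2\gamma\ge g_1(\xi_{j-1})+1-\frac{\Delta_j}2 .$$

The first bound in Eq. (13) proves the claim for $\eta$. The second gives

$$-\ln\varepsilon'\ge\min\{\xi_{j-1},4\gamma\}+g_1(\xi_{j-1})-\frac{\Delta_j}2=\xi_j ,$$

where we used $4\gamma+g_1(\xi)=\xi+g_2(\xi)$. This proves Eq. (15). By the stopping rule, the stage ends with

$$\varepsilon\le e^{-\bar\xi},\qquad \eta\le e^{-w},\qquad \bar\xi:=M-w-A/\alpha .$$

*(2) Reversal.* Set

$$w'=\min\{w_*,\ sw+\alpha w_*+s\}\in[w,w_*],$$

and apply the single shift $c=w'+3-s\bar\xi-2\gamma$. Since $s\le1/2$, we have $2s^2\le\alpha$ and $w_*\le4\gamma$. In particular,

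$$\bar\xi-w'\ge M-2w_*-\frac5{s\alpha}\ge\frac{13}{s\alpha}>2 .$$

Equation (14) gives

$$\ell^++2\gamma\ge w'+2,\qquad -\ell^--2\gamma\ge sM-\frac5\alpha-w'-4\ge sM-w'-14 .$$

Hence, by Eq. (13),

$$\varepsilon'\le2e^{-w'-2}\le\tfrac12e^{-w'},\qquad -\ln\eta'\ge w+sM-w'-15\ge\frac{\alpha w'+A}{s}.$$

The last inequality is equivalent to $w'\le sw+s^2M-15s-5/s$. It holds because $w'\le sw+s^2M-9/s+s$ and $16s\le4/s$. The model is now prepared at level $w'$, with $\varepsilon$ and $\eta$ exchanged.

*(3) Iteration.* Exchanging $\varepsilon$ and $\eta$ while reversing the sign of the shift is a symmetry of Eq. (2). We may therefore repeat the two stages with alternating signs. Since

$$w_*-w'=\max\{0,\ s(w_*-w)-s\},$$

the level reaches $w_*$ after finitely many repetitions. From then on the shifts have period $2(N+1)$. In every subsequent generation, one error is at most $e^{-w_*}$ and the other is at most $e^{-\xi_0}\le e^{-w_*}$. Thus $K\ge\xi_0+w_*-2\ge w_*/s$, which proves Eq. (12).

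It remains to bound $N$. Each amplification step either multiplies $g_1$ by $1+s/2$ or multiplies $g_2$ by $1-\alpha/2$. The quantity so multiplied lies in $[A,4\gamma]$, and both quantities are monotone. Hence $N=O_\alpha(\ln\gamma)$. $\square$

For $\alpha<1/2$, no sustained driving is needed at strong alignment. Choose $c_1$ so that $B_1=0$, and take $c_n=0$ afterward. For $\alpha<\alpha_c$, Sec. VII of Ref. [5] shows that $L_n^\pm\to\pm2H_*$, where $H_*$ is the positive root of $\tanh(\alpha H)=t\tanh(sH)$. Since $\alpha<s$, this root diverges as $t\to1$. In the identity

$$1-\tanh(\alpha H_*)=(1-t)+t\,[1-\tanh(sH_*)],$$

the last term is then negligible compared with the left side. Thus $\alpha H_*=\gamma+o(1)$, and so $\underline K=M+o(1)$ and $\mathcal E=(1+o(1))\sigma(-M/2)$.

Combining this with Theorems 1 and 2 gives the optimum over all protocols.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and a teacher with $K_0>0$. As $\gamma\to\infty$,*

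$$-\ln\inf\mathcal E=O_\alpha(1)+\begin{cases}2\gamma/\alpha,&\alpha\le1/2,\\[2pt]4\gamma(1-\alpha)^2/\alpha^2,&\alpha\ge1/2,\end{cases}\tag{16}$$

*and*

$$\sup\underline K=O_\alpha(1)+\begin{cases}4\gamma/\alpha,&\alpha\le1/2,\\[2pt]4\gamma(1-\alpha)/\alpha^2,&\alpha\ge1/2.\end{cases}\tag{17}$$

The leading terms are continuous at $\alpha=1/2$, and their slopes jump there. We note two further predictions for the regime $\alpha>1/2$.

(1) *The logarithmic period is necessary.* Consider an eventually periodic protocol of period $T$ with $\mathcal E\le Ce^{-s^2M/\alpha}$. Its period map is increasing and has bounded orbits, so $K_n$ approaches a $T$-periodic sequence. Equation (4) gives $M-K_n\ge s(M-K_{n-1})$, and therefore

$$M-\overline K\ge s^T(M-\underline K).$$

By Theorem 1, $M-\overline K\le(\alpha\ln C+6)/s^2$, whereas $M-\underline K\ge[(2\alpha-1)M-4]/\alpha$. It follows that $T\ge\ln\gamma/\ln(1/s)-O_{\alpha,C}(1)$.

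(2) *Short cycles already show the effect.* Take $\alpha=0.6$ and $\gamma=10$. Apply the shift $+14$ six times and the shift $-30$ once, followed by the same seven shifts with opposite signs. Evaluating Eq. (2) gives the following rounded values.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $L_n^+$ | 20 | 22.1 | 25.0 | 29.1 | 34.7 | 42.6 | 51.0 | 10.4 |
| $-L_n^-$ | 10 | 9.3 | 8.8 | 8.4 | 8.1 | 7.8 | 7.6 | 20.6 |

The last column exceeds the first with its entries exchanged. By symmetry and monotonicity, the cycle can be repeated indefinitely with $R_n,S_n>0.999$. Without the shifts, both probabilities tend to $1/2$.

## V. THE OPTIMAL CRITICAL LOSS RATE

We next ask when any discrimination at all can survive. Let $\alpha_*(\gamma)$ be the supremum of the loss rates for which some teacher and protocol have $\overline K>0$. Reference [5] gives $\alpha_*\ge\alpha_c$.

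**Theorem 3.** *(a) If $\tanh\gamma\le1/2$ and $\alpha>\alpha_c$, then $K_n\to0$ exponentially under every protocol. Thus $\alpha_*=\alpha_c$ in this range.*

*(b) Let $s=1-\alpha<1/6$ and $\Gamma(s):=(2+1/s)\ln(1/s)$. If $4\gamma\le\Gamma(s)-3$, then $K_n\to0$ exponentially under every protocol. If $4\gamma\ge\Gamma(s)+11$, then every teacher with $K_0>0$ admits an eventually periodic protocol with $\underline K>0$. Consequently,*

$$1-\alpha_*(\gamma)\sim\frac{\ln\gamma}{4\gamma}\qquad(\gamma\to\infty).\tag{18}$$

**Proof.** Both decay statements use the following criterion. Let $\bar s\le1$, and let $\omega(L)$ be bounded above and below by positive constants. Suppose that, for all $L$, $\ell$, and $\gamma_n\le\gamma$,

$$\bar\lambda\,\omega(L')\le\omega(L),\qquad \bar\lambda:=u+\bar s(1-uv).\tag{19}$$

Since $\bar\lambda\le2$, any $s<\bar s$ has $\lambda\le\theta\bar\lambda$, where $\theta=1-(\bar s-s)(1-t^2)/2<1$. The weights telescope along an orbit. Hence $f_n\circ\dots\circ f_1$ has slope at most $\theta^n\sup\omega/\inf\omega$ everywhere, and $K_n$ decays exponentially.

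For part (a), take $\bar s=1/(1+t)=1-\alpha_c$ and $\omega=1+t\mu$. Then Eq. (19) is equivalent to

$$\big[u(t-v)-(t-u)\big]\frac{1+t\mu'}{1+t}\le t(\mu-\mu').\tag{20}$$

We first show that $\mu\ge u^2/t$. The odds ratio in Lemma 1 gives

$$u=\pi_+(1-\pi_-)-\pi_-(1-\pi_+)\le(e^{4\gamma}-1)\,\pi_-(1-\pi_+).$$

The inequality $(1-u)z(1-z)\ge\pi_-(1-\pi_+)$ holds at $z=\pi_\pm$. By concavity it holds at $z=m\in[\pi_-,\pi_+]$. Since $4/(e^{4\gamma}-1)=(1-t)^2/t$, we obtain

$$\mu\ge\frac{u(1-t)^2}{t(1-u)}\ge\frac{u^2}{t}.$$

The last step uses $(1-t)^2\ge1/4\ge u(1-u)$.

If $u\ge v$, the bracket in Eq. (20) equals $u(u-v)-(1-u)(t-u)$. The left side is therefore at most

$$u(u-v)\le t\mu\,\frac{u-v}{u}=t(\mu-\mu').$$

If $u<v$, we write the bracket as

$$-\frac{t(v-u)}v-\frac{u(1-v)(t-v)}v\le-\frac{t(v-u)}v .$$

Since $(1+t\mu')/(1+t)\ge\mu'$, the left side is at most $-t\mu'(v-u)/v=t(\mu-\mu')$. This proves part (a).

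The two statements of part (b) are proved in Appendix B. For large $\gamma$ they give $\Gamma(1-\alpha_*)=4\gamma+O(1)$, and inversion yields Eq. (18). $\square$

## VI. CONCLUSION

We have optimized the progressive distillation flow of Ref. [5] over the initial answer tendencies of the students. The original flow is optimal in two respects. Its critical loss rate cannot be raised when $\tanh\gamma\le1/2$, and its balanced fixed point is asymptotically best at strong alignment when $\alpha<1/2$.

The limiting loss rate of one half, however, results from using the same rule in every generation. With sufficiently strong alignment, a periodic, input-independent shift sustains high reliability and safety at any loss rate below one. Equations (16) and (17) give the best possible performance. Within the model, $\alpha=1/2$ separates a regime in which a fixed point is optimal from one in which oscillation is required.

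Our bounds apply to the binary model in which each distilled student teaches without further adjustment. They do not cover additional teachers or a separate shift of the teacher's threshold. The exact value of $\alpha_*(\gamma)$ at intermediate alignment, including the point at which it first exceeds $\alpha_c$, remains open.

## APPENDIX A: PREPARATION FROM A WEAK TEACHER

This appendix supplies the starting point for Theorem 2. Put

$$K_\dagger=\frac1s\left[2+\frac{\alpha+A}{s}\right].$$

It suffices to reach $K\ge K_\dagger$. One further step can then set $L^-=-2$, and Eq. (4) gives $L^+\ge(\alpha+A)/s$. Such a model is prepared at level 1.

Choose an integer $J$ with $s(1+s/2)^J\ge2$, and suppose that $0<K<K_\dagger$. Use one step to set $L^+=\ln(s/8)$, and call the resulting reliability $m_0$. This step multiplies $K$ by at least $s$. Then perform $J$ steps, each with the shift chosen so that $\ell^+=-2\gamma-2$.

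During these steps,

$$\sigma(-2)R\le R'\le\sigma(-2)R+e^{-4\gamma}.$$

For large $\gamma$, the reliability therefore stays in $[\sigma(-2)^Jm_0,\,m_0]$. Since $\lambda\le2$, we also have $K\le2^{J+1}K_\dagger$. Thus $[L^-,L^+]\subset[-C,\ln(s/8)]$, where $C$ depends only on $\alpha$.

For every $L\in[L^-,L^+]$ we have $\ell\le-2\gamma-2$, and hence

$$v\le\sigma(-2)<\frac14,\qquad \pi_-\le m\le\frac s8,\qquad 1-\pi_+\le e^{-L}\frac{A_-}{A_+}\le2e^{C-4\gamma}.$$

For $\gamma$ large in terms of $\alpha$ alone, this gives $u\ge1-s/4$, and Eq. (3) gives $\lambda\ge1+s/2$. The $J+1$ steps together at least double $K$. Finitely many repetitions reach $K_\dagger$ from any $K_0>0$.

## APPENDIX B: THE THRESHOLD AT STRONG LOSS

This appendix proves Theorem 3(b). We first estimate the slope of a step with prescribed endpoints. For $s\le1/2$, $L'=L-d$ with $d>0$, and $\rho=1-e^{-d}$, we claim that

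$$1+(s-m)\rho-\frac{e^{-4\gamma_n}}{m-m'}\ \le\ \lambda\ \le\ 1+(s-m)\rho.\tag{B1}$$

Note that $m-m'=m(1-m')\rho$. Let $\chi$ be the probability that the teacher refuses and the student answers. The covariance of the answer indicators is $D=m'(1-m)-\chi>0$, and

$$\lambda=\frac{D}{m'(1-m')}+s\left[1-\frac{D^2}{m(1-m)m'(1-m')}\right].$$

At fixed $m$ and $m'$, this is nondecreasing for $0\le D\le m(1-m)$. At $\chi=0$ we have $u=1-m\rho$ and $uv=1-\rho$, which proves the upper bound.

For the lower bound, the odds ratio gives

$$e^{4\gamma_n}\chi(m-m'+\chi)=(m'-\chi)(1-m-\chi)\le m'(1-m').$$

Thus $u\ge1-m\rho-e^{-4\gamma_n}/(m-m')$, while $uv\le1-\rho$. This proves Eq. (B1).

Reflecting $L\mapsto-L$ and $\ell\mapsto-\ell$, and using continuity at $d=0$, we also obtain

$$\lambda\le s+m+(1-s-m)e^{-d}\qquad\text{for } L'=L+d,\ d\ge0.\tag{B2}$$

### 1. Decay under every protocol

Choose $\bar s\in(s,1/6)$ with $4\gamma\le\Gamma(\bar s)-5/2$. We verify Eq. (19), writing $s$ and $\lambda$ for $\bar s$ and $\bar\lambda$ in this subsection. Define

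$$L_1=\ln\frac{1-s}{s},\qquad W=\frac1s\ln\frac1s-1,\qquad \psi(L)=\min\{W,\max\{0,|L|-L_1\}\},$$

and take $\omega=e^{-s\psi}$. Since $2\ln(1-s)>-1/2$, the hypothesis implies $4\gamma\le2L_1+W-1$. We must show that

$$\lambda\le e^{s[\psi(L')-\psi(L)]}.$$

By reflection, assume $L\le0$.

First let $L'=L-d<L$, so that $\psi(L')\ge\psi(L)$. There are three cases.

- If $|L|\le L_1$, then $m\ge s$, and Eq. (B1) gives $\lambda\le1$.
- If $|L|\ge L_1+W-1$, then Lemma 1 gives $u\le\sigma(L_1)=1-s$, so again $\lambda\le1$.
- Otherwise $\psi(L')-\psi(L)\ge\min\{d,1\}\ge\rho$, and Eq. (B1) gives $\lambda\le e^{s\rho}$.

Next let $L'=L+d\ge L$. Equation (B2) gives $\lambda\le1$, so we may assume that $h:=\psi(L)-\psi(L')>0$. Then $h\le\min\{d,W\}$ and $m\le e^L\le se^{-h}/(1-s)$. Using $2s\le(1-s)^2$, we obtain

$$\lambda\le s+(1-s)e^{-h}+\frac{s}{1-s}e^{-h}(1-e^{-h})\le s+(1-s)e^{-h/2}.$$

The function $e^{sh}[s+(1-s)e^{-h/2}]$ is convex and equals 1 at $h=0$. At $h=W$ we have $e^{sW}=e^{-s}/s$ and $e^{-W/2}\le e^{1/2}s^3\le s^2$, so its value is at most $(1+s)e^{-s}\le1$. Hence $\lambda\le e^{-sh}$ for all $h\in[0,W]$, as required.

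### 2. Survival under a periodic protocol

Let $N=\lceil s^{-1}\ln(1/s)\rceil+4$. The hypothesis $4\gamma\ge\Gamma(s)+11$ gives $e^{-4\gamma}\le s^2e^{-N-6}$.

We choose the shifts so that a reference orbit descends from $\ln s$ to $\ln s-N$ and then returns in one step. For $j=N,\dots,1$, it crosses the interval

$$[\ln s-N+j-1,\ \ln s-N+j]$$

in $j^2$ steps of size $d=1/j^2$. In this interval,

$$m\le se^{j-N},\qquad d-\frac{d^2}2\le\rho\le d,\qquad m-m'\ge m'(1-m')\rho\ge\frac{sd}{4}e^{j-1-N}.$$

Since $4e^{-5}<1/25$, Eq. (B1) yields

$$\lambda\ge1+sd\,\beta_j,\qquad \beta_j:=1-\frac1{2j^2}-e^{j-N}-\frac{j^4e^{-j}}{25}.$$

Here $|\beta_j|\le1$, so $\ln\lambda\ge sd\beta_j-s^2d^2$. Using $\sum_{j\ge1}j^4e^{-j}<25$, the sum of $\ln\lambda$ over the descent is at least

$$s\left[N-\Big(\frac12+s\Big)\frac{\pi^2}6-\frac e{e-1}-1\right]>s(N-4)\ge\ln\frac1s .$$

The return step has slope at least $s$. The period map $F$ is therefore increasing and has a fixed point $L_*=\ln s$ with $F'(L_*)>1$.

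Choose $r>0$ such that $F(L)-L$ has the sign of $L-L_*$ for $0<|L-L_*|\le r$. Every orbit of $F$ starting above $L_*$ eventually stays above $L_*+r$. Every orbit starting below $L_*$ eventually stays below $L_*-r$.

Given a teacher with $K_0>0$, use one preliminary shift to send $(L_0^++L_0^-)/2$ to $L_*$. The two logits then lie on opposite sides of $L_*$, so eventually $K\ge2r$ at the start of every period. By Eq. (4), $K$ shrinks by at most a factor $s$ per step within a period. Hence $\underline K>0$. $\square$
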